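\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\Scout}{\textsc{Scout}}
\newcommand{\Meerkat}{\textsc{Meerkat}}

\title{Sparse Zeroth-Order Federated Fine-Tuning at the\\ Known-Mask Rate Without Knowing the Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) federated fine-tuning needs only forward passes and scalar messages, but its cost grows with the model dimension $d$. The \Meerkat{} method of Ran et al.\ avoids this by updating a mask of $u$ coordinates, chosen in advance from pre-training gradients, that carries a fraction $c$ of the squared gradient norm. Its convergence bound under the Polyak--\L{}ojasiewicz (PL) condition is quadratic in $u$ and has an error floor. We introduce \Scout{}, which is not told the mask. Suppose that some mask covers a fraction $c$ of the global gradient and at most that fraction of the noise variance $\sigma^2$. With $K$ clients, PL constant $\mu$, condition number $\kappa$ and initial gap $\Delta$, \Scout{} reaches any error $\eps\le\Delta$ after an expected
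\[
O\Big(\frac uc\,(\kappa+\Lambda^3)\Big(\log\frac{e\Delta}{\eps}+\frac{\sigma^2}{K\mu\eps}\Big)\Big),
\qquad \Lambda=\log\frac{8ed\kappa}{c},
\]
two-point evaluations and uploaded scalars per client, provided $u\ge\Lambda$. No bound on heterogeneity is assumed. The term containing $\kappa$ is the rate of masked ZO-SGD with the correct mask, up to an absolute constant. The cost of finding the mask is only added to $\kappa$, whereas methods that recover a sparse gradient at every step multiply the two. The guarantee also holds when the mask drifts slowly.
\end{abstract}

\section{Introduction}

Federated learning trains one model on data held by many clients~\cite{mcmahan}. For large language models (LLMs), ZO optimization makes this possible on small devices. A client evaluates its loss at two perturbed points, and a shared random seed lets it report the result as one scalar~\cite{malladi,decomfl}. In the worst case, however, the number of steps is proportional to $d$, and local steps on Non-IID data cause drift.

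Ran et al.~\cite{ran}, building on Guo et al.~\cite{guo}, restrict the perturbations to $u$ sensitive coordinates. Their main theorem, Theorem~2.1 of~\cite{ran}, states that after $R$ rounds of $T$ local steps the average optimality gap of \Meerkat{} is
\begin{equation}\label{eq:source}
O\Big(\frac{(2+u)^2\kappa^2\Delta}{c\,TR}\Big)+O\Big(\frac{T}{2+u}\Big)+O(1).
\end{equation}
We have restored $\kappa$ and $c$ from their Appendix~B.4, and $u$ counts coordinates, as in their proofs. The last two terms come from noise and heterogeneity and do not decrease with $R$. The method must also be given the mask, which it obtains by backpropagation on pre-training data.

When the mask is unknown, the established approach is to recover a sparse gradient by compressed sensing at each iteration~\cite{wang18,zoro,grace}. The cost of recovery then multiplies the number of iterations. This involves more than a logarithm of $d$. The coordinates outside the mask interfere with every dense measurement, so a standard sketch needs about $u/c$ measurements to resolve $u$ entries that a method knowing the mask reads with $u$. All of the sampling noise interferes too, including the noise outside the mask.

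We show that these costs need not be paid at every iteration. \Scout{} keeps a probability for each coordinate and measures a random set of about $u$ coordinates. It updates the probabilities with sketches whose accuracy is random and usually coarse. A single potential function tracks the loss together with the distance from the probabilities to an arbitrary mask.

Our contributions are the following.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{Convergence Without a Floor.} Under coverage of the global gradient, Theorem~\ref{thm:main} replaces \eqref{eq:source} by a last-iterate bound that tends to zero. The cost is linear in $u$, is logarithmic in $1/\eps$ without noise, and has linear speedup in $K$.
\item \textbf{The Known-Mask Rate Without the Mask.} The leading term has no factor depending on $d$, no extra power of $1/c$, and no noise from outside the mask. To our knowledge, no earlier ZO method has this guarantee.
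\item \textbf{Drifting Masks.} The rate is unchanged if the whole mask is gradually replaced each time the error halves (Theorem~\ref{thm:drift}).
\item \textbf{Two Lower Bounds.} \Meerkat{} cannot beat our leading noiseless term even with the correct mask. Methods whose directions do not depend on the objective need $\Omega(d)$ steps on a problem that \Scout{} solves in $O(\log^3d)$.
\end{itemize}

\section{Mask-Free Sparse Zeroth-Order Optimization for Federated Fine-Tuning}\label{sec:method}

We minimize $f=\frac1K\sum_{k=1}^Kf_k$ on $\R^d$, where $f_k(w)=\E F_k(w;\xi_k)$. The function $f$ is $L$-smooth and $\mu$-PL, $\kappa=L/\mu$, and $f(w_0)-f^*\le\Delta$. We describe the method, state its guarantees, and then compare it with methods that do not learn a mask.

\subsection{\Scout{}: Learning the Mask from Scalar Messages}

\textbf{Probes and Rounds.} In a \emph{probe} at $w$ along $z$, client $k$ uploads
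\[
\frac{F_k(w+\rho z;\xi_k)-F_k(w-\rho z;\xi_k)}{2\rho},
\]
and the server averages the $K$ numbers. Up to finite-difference error, the answer is $\langle X(w;\xi),z\rangle$, where $\xi=(\xi_1,\dots,\xi_K)$ and $X(w;\xi)=\frac1K\sum_k\nabla F_k(w;\xi_k)$. Like a local step of \Meerkat{}, a probe costs each client two forward passes and one scalar. A round contains at most $T$ probes. A sample may be probed along several directions, and each such probe is counted. All clients probe the same point, so there is no client drift, as in minibatch SGD~\cite{woodworth}.

\textbf{Sketching a Gradient.} Suppose each \emph{measurement} along $z$ returns approximately $\langle X,z\rangle$ for an independent copy of a vector $X$ with mean $x$ and $\E\|X-x\|^2\le s^2$. Given an accuracy $a>0$ and $\delta\in(0,1]$, put $h=\lceil2\log_2(13/\delta)\rceil$. A \emph{sketch} of $x$ uses independent uniform directions $z\in\{\pm1\}^d$ in two phases.
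\begin{enumerate}[nosep,label=(\alph*)]
\item Take $128h$ measurements and let $Y$ be the mean of their squares.
\item Take $h$ blocks of $\ell=\lceil2^{15}(Y+s^2+a^2)/a^2\rceil$ measurements. In each block average the vectors $yz$, where $y$ is the answer along $z$. Return the coordinatewise median $\hat x$ of the $h$ averages.
\end{enumerate}
This is the median-of-means sketch of~\cite{ams,ccf}. Phase (a) is needed because $\|x\|$ is unknown.

\textbf{Parameters.} Let $\sigma_m^2$ bound the noise variance on the mask; the choice $\sigma_m=\sigma$ is always valid. Let $\nu\in[0,2]$ bound the drift of the mask, with $\nu=0$ for a static mask. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\alpha=\frac{c}{8\kappa},\qquad \Lambda=\log\frac{ed}{\alpha},\qquad \delta=\frac{\alpha}{880d},\qquad \eps_t=\Delta\Big(1-\frac\alpha2\Big)^t,\\
\beta_t=\alpha L\eps_t,\qquad \theta_t=\frac{\beta_t}{u},\qquad \tau_t=\frac{\theta_t}{(\alpha+\nu)\Lambda},\qquad n_t=\Big\lfloor1+\frac{\sigma_m^2}{K\beta_t}\Big\rfloor .
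\end{gathered}
\end{equation}

\textbf{Federated Learning with \Scout{}.} Start from $w_0$ and $q_0=(u/d)\mathbf 1$. Iteration $t$, with $g=\nabla f(w_t)$, has five steps.
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \emph{Sample.} Independently draw $a>0$ with $a^2$ uniform on $[\theta_t,\theta_t+\tau_t]$, a batch of $n_t$ independent tuples $\xi$, and a set $S$ with $\Pr(i\in S)=q_{t,i}$. Let $G$ be the average of $X(w_t;\xi)$ over the batch.
\item \emph{Measure.} Compute a sketch $\hat g$ of $g$ with accuracy $a$, using one probe on a fresh tuple per measurement, so that $s^2=\sigma^2/K$. Compute a sketch $\hat G$ of $G$ with accuracy $a$, averaging $n_t$ probes on the stored batch per measurement, so that $s=0$. For $i\in S$, let $\tilde G_i$ be the average of the $n_t$ probes on the stored batch along the basis vector $\mathbf e_i$.
\item \emph{Flag signal and noise.} Put $A_i=\ind\{|\hat g_i|>13a\}$ and $B_i=\ind\{|\hat G_i-\hat g_i|>3a\}$.
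\item \emph{Update the model.} Put $w_{t+1}=w_t-v/L$, where
\[
v_i=\begin{cases}
\hat g_i&\text{if }A_i=1,\\
\text{the projection of $\tilde G_i$ onto }[\hat g_i-a,\hat g_i+a]&\text{if }A_i=0\text{ and }i\in S,\\
0&\text{otherwise.}
\end{cases}
\]
\item \emph{Update the probabilities.} Put
\[
q'_i=\min\{1,2^{A_i-B_i}q_{t,i}\},\qquad \bar q_t=\min\Big\{1,\frac{u}{\|q'\|_1}\Big\}q',\qquad q_{t+1}=(1-\alpha)\bar q_t+\alpha q_0 .
\]
\end{enumerate}
The server can store $q_t$ and broadcast $v$. Alternatively, it can broadcast only seeds and averaged answers, as in~\cite{decomfl}, and each client can replay the update.

\subsection{Theoretical Convergence Analysis}

A \emph{mask} is a vector $m\in[0,1]^d$ with $\|m\|_1=u$, and $\|x\|_m^2=\sum_im_ix_i^2$. Binary masks are a special case. Our sparsity assumption is that some mask, unknown to the algorithm, satisfies
\begin{equation}\label{eq:cover}
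\|\nabla f(w)\|_m^2\ge c\|\nabla f(w)\|^2-b^2,
\qquad
\frac1K\sum_{k=1}^K\E\|\nabla F_k(w;\xi_k)-\nabla f_k(w)\|_m^2\le\sigma_m^2 .
\end{equation}
The main case is $b=0$. A positive slack $b$ lets coverage fail where the gradient is small. Appendix~\ref{app:theory} lists all assumptions and contains the proofs. Write
\[
W=\log\frac{e\Delta}{\eps}+\frac{\sigma_m^2}{cK\mu\eps}.
\]

\begin{theorem}[Convergence rate of \Scout{}]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:mask} hold, and let $0<\eps\le\Delta$ satisfy $\eps\ge600b^2/(c\mu)$. Run \Scout{} with $\nu=0$ for $N$ iterations, where $N$ is the least integer with $300\eps_N\le\eps$. Then
\begin{equation}\label{eq:rate}
\E f(w_t)-f^*\le300\Delta\Big(1-\frac{c}{16\kappa}\Big)^t\qquad(0\le t\le N),
\end{equation}
so that $\E f(w_N)-f^*\le\eps$. For an absolute constant $C$, the number $Q$ of probes satisfies
\begin{equation}\label{eq:Q}
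\E Q\le C\,\frac{(u+\Lambda)\kappa}{c}\,W+C\,\frac{u\Lambda^3}{c}\Big(W+\frac{\sigma^2}{K\mu\eps}\Big).
\end{equation}
For every $T\ge1$, the number $R$ of rounds satisfies
\begin{equation}\label{eq:R}
\E R\le C\,\frac\kappa c\log\frac{e\Delta}{\eps}+\frac{\E Q}{T}.
\end{equation}
\end{theorem}

\begin{theorem}[Convergence rate with a drifting mask]\label{thm:drift}
Replace Assumption~\ref{as:mask} by Assumption~\ref{as:drift}, under which the mask may depend on the past and $\E\|m_{t+1}-m_t\|_1\le\nu u$. Run \Scout{} with this $\nu$. Then Theorem~\ref{thm:main} remains true with the second term of \eqref{eq:Q} multiplied by $1+\nu\kappa/c$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Probes per client to reach error $\eps$, up to constants, for $b=0$, $\sigma_m^2=c\sigma^2$ and $u\ge\Lambda$.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Method & Mask & Probes\\
\midrule
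\Meerkat{}, bound \eqref{eq:source} & given & $u^2\kappa^2\Delta/(c\eps)$, with an error floor\\
Masked ZO-SGD (Section~\ref{sec:claim1}) & given & $u\kappa W/c$\\
Dense ZO-SGD & none & $d\kappa W$\\
\Scout{}, Theorem~\ref{thm:main} & unknown, static & $u(\kappa+\Lambda^3)W/c$\\
\Scout{}, Theorem~\ref{thm:drift}, $\nu\le c/\kappa$ & unknown, drifting & $u(\kappa+\Lambda^3)W/c$\\
\Scout{}, Theorem~\ref{thm:drift}, $\nu=2$ & unknown, arbitrary & $u\kappa\Lambda^3W/c^2$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Insights of \Scout{}.} A typical sketch is too coarse to see a typical coordinate of the mask. Since $a^2$ is uniform, a small coordinate is still flagged with probability of order $g_i^2/\tau_t$, while the expected cost exceeds that of the coarsest sketch by only a logarithm. The flags $A_i$ and $B_i$ thus act as random rewards and penalties proportional to squared signal and squared noise. Raising the probability of a coordinate is paid for by the expected descent on it. Damage from a noisy coordinate is paid for by lowering its probability. After these cancellations, the signal and noise that remain are those on the mask (Lemma~\ref{lem:step}).

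\textbf{Advantages over Recovery at Every Step.} The entries on the mask may have squared size only $c\|g\|^2/u$. A sketch resolving them uses $(u/c)\log d$ measurements even without noise. This is the order known to be necessary for nonadaptive $(1+c)$-approximate sparse recovery when $d$ is large~\cite{price}. Repeating it for $\kappa/c$ iterations costs $u\kappa c^{-2}\log d$ per halving of the error. For $u\ge\Lambda$ and $\kappa\ge\Lambda^3$, Theorem~\ref{thm:main} saves the whole factor $c^{-1}\log d$. In addition, the full variance $\sigma^2$ appears only in the second term of \eqref{eq:Q}, which depends on $\kappa$ only through $\Lambda$.

\textbf{Relation to the Assumptions of \Meerkat{}.} Ran et al.\ assume coverage for the gradients of each client, whereas \eqref{eq:cover} concerns their average. The remarks in Appendix~\ref{app:theory} show that coverage for each client cannot give a vanishing error for \Meerkat{}. They also show that it implies \eqref{eq:cover} with $b>0$ under moderate heterogeneity. For any objective, the uniform mask satisfies \eqref{eq:cover} with $c=u/d$, $b=0$ and $\sigma_m^2=c\sigma^2$. With these inputs \Scout{} converges without a floor under no sparsity assumption, at a cost proportional to $d$.

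\subsection{Claim 1: \Scout{} Matches \Meerkat{} Run with the Correct Mask}\label{sec:claim1}

Take a known binary mask with $b=0$. For $T=1$, \Meerkat{} is masked ZO-SGD. As $\rho\to0$, its update is $w^+=w-\eta zz^\top X$, with $z$ standard Gaussian on the mask. Since $\E\|zz^\top x\|^2=(u+2)\|x\|_m^2$, the usual argument~\cite{nesterov,karimi,guo} gives, for $\eta\le1/(L(u+2))$,
\[
\E f(w^+)-f^*\le(1-\eta c\mu)\big(f(w)-f^*\big)+\frac{L\eta^2(u+2)\sigma_m^2}{2K}.
\]
Halving the target error in stages yields $O(u\kappa W/c)$ probes. We call this the \emph{known-mask rate}. For $u\ge\Lambda$ it is the first term of \eqref{eq:Q}. No analysis of \Meerkat{} can improve its noiseless part.

\begin{proposition}\label{prop:known}
Let $5\le u<d$, $0<c\le1$ and $0<\mu\le L$. There is a noiseless instance with identical clients, satisfying our assumptions with $b=0$ and a binary mask, on which \Meerkat{} with that mask and any constant step size has expected error at least $\Delta\exp(-10cRT/(u\kappa))$ after $R$ rounds of $T$ steps.
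\end{proposition}

\subsection{Claim 2: Without the Mask, the Directions Must Adapt}

Call a method \emph{oblivious} if its output lies in $w_0+\operatorname{span}(z_1,\dots,z_Q)$ for directions whose joint law does not depend on $f$. Examples are full-parameter federated ZO with shared seeds, DeComFL~\cite{decomfl}, and \Meerkat{} with a mask chosen independently of $f$.

\begin{proposition}\label{prop:oblivious}
For every oblivious method with $Q\le d/4$, there is a noiseless convex instance with $u=1$, $c=1/2$, $b=0$ and $\kappa=1$ on which the expected error is at least $\Delta/4$. On the same instance, \Scout{} reaches error $\eps$ with $O(\log^3d\,\log(e\Delta/\eps))$ expected probes.
\end{proposition}

\section{Related Work}

This paper draws on federated ZO optimization, ZO optimization with sparse gradients, and online learning of sampling probabilities. The closest results are those of Ran et al.~\cite{ran} and Guo et al.~\cite{guo}, who are given the mask, and of Cai et al.~\cite{zoro} and Qiu and Tong~\cite{grace}, who recover a sparse gradient at each step. Appendix~\ref{app:related} gives details and credits the techniques we use.

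\section{Conclusion}

A mask that stays useful during training does not have to be known in advance. \Scout{} learns enough about it from scalar messages to attain the known-mask rate, with a polylogarithmic term added to the condition number.

The result has limitations. Our lower bounds concern specific classes of methods, and we do not prove that \eqref{eq:Q} is minimax optimal. The method needs the numerical parameters in \eqref{eq:params}, stores $d$ probabilities, and perturbs all coordinates when it sketches. Its total update need not be $u$-sparse. The constants are large and we report no experiments, so its value for LLM fine-tuning in practice is untested.

\newpage
\appendix
\section*{Appendix}
Section~\ref{app:related} reviews earlier work. Section~\ref{app:theory} states the assumptions, proves two lemmas, and derives the theorems and propositions.

\section{Review of Related Works}\label{app:related}

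\textbf{Federated Zeroth-Order Optimization.} FedZO~\cite{fang} has linear speedup with a rate that depends polynomially on $d$. FedMeZO~\cite{ling}, DeComFL~\cite{decomfl} and ZorBA~\cite{zorba} obtain dimension-free bounds by assuming that the Hessian has low effective rank. Wang et al.~\cite{wangyi} study heterogeneous distributed ZO optimization with compression, including the PL case. We follow~\cite{guo,ran} in placing the structural assumption on the gradient.

\textbf{Sparse Gradients with Unknown Support.} Wang et al.~\cite{wang18} and Balasubramanian and Ghadimi~\cite{bala} obtain stochastic rates with polylogarithmic dependence on $d$ for sparse gradients. ZORO~\cite{zoro} uses $O(u\log(d/u))$ queries per step for compressible gradients, and its adaptive variant first tries the support of the previous step; see also~\cite{grapiglia}. GraCe~\cite{grace} assumes that the largest $u$ entries carry a fraction $c$ of the squared norm. It uses $O(u\log\log(d/u))$ noiseless queries per step, with a constant depending on $c$, and its stationarity bound contains a factor $c^{-2}$. These guarantees allow the support to change arbitrarily. Our gain comes from the stability of the support, which is the premise of \Meerkat{}, and we claim no improvement when $\nu=2$.

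\textbf{Learning Which Coordinates to Sample.} Bandit algorithms have been used to choose coordinates in first-order methods~\cite{namkoong,salehi}. Leluc and Portier~\cite{leluc} reweight coordinates in first-order and ZO methods. CurvZO~\cite{curvzo} and AdaLeZO~\cite{adalezo} adapt sampling probabilities over parameters or layers in LLM fine-tuning. These methods learn about the coordinates that they sample. Our sketches give feedback on all coordinates at once, which keeps the search polylogarithmic in $d$.

\textbf{Techniques.} Randomizing the accuracy of an estimate is the idea of precision sampling~\cite{ako}. Doubling and halving weights, and the entropy potential, come from Winnow~\cite{winnow}. Weight capping is used in~\cite{kuzmin}, and mixing with the uniform vector to follow a moving target is from~\cite{herbster}. What is new here is their coupling with the descent step in Lemma~\ref{lem:step}, and the use of that same inequality to bound the cost of the sketches.

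\section{Theoretical and Algorithm Analysis}\label{app:theory}

\subsection{Notations and Definitions}

The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, and $C$ denotes an absolute constant that may change between lines. For a mask $m$ and $q\in(0,\infty)^d$, define
\[
\Phi(m,q)=\sum_{i=1}^d\big(q_i-m_i\log q_i\big).
\]
This function is convex in $q$ and is nonnegative on $(0,1]^d$.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and $f^*=\inf f$ is finite.
\end{assumption}

\begin{assumption}[PL inequality]\label{as:pl}
For some $0<\mu\le L$ and all $w$, $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:noise}
Samples are independent across clients and draws. The sample losses are differentiable, $\E\nabla F_k(w;\xi_k)=\nabla f_k(w)$, and $\frac1K\sum_k\E\|\nabla F_k(w;\xi_k)-\nabla f_k(w)\|^2\le\sigma^2$ for all $w$.
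\end{assumption}

\begin{assumption}[Small perturbations]\label{as:probe}
Every probe in iteration $t$ differs from $\langle X(w_t;\xi),z\rangle$ by at most $\sqrt{\theta_t}/2$.
\end{assumption}

Assumption~\ref{as:probe} holds in the limit $\rho\to0$, which is the setting analyzed in~\cite{ran}. If all sample losses are $\hat L$-smooth for some finite $\hat L$, the error is at most $\hat L\rho\|z\|^2/2$. The radius $\rho=\sqrt{\theta_t}/(\hat Ld)$ then suffices, and $\hat L$ enters nowhere else.

\begin{assumption}[A sensitive mask exists]\label{as:mask}
For some $c\in(0,1]$, $b\ge0$ and mask $m$, \eqref{eq:cover} holds at every iterate $w_t$.
\end{assumption}

\begin{assumption}[Drifting mask]\label{as:drift}
For some $c\in(0,1]$ and $b\ge0$, there are masks $m_t$, each determined by the history before iteration $t$, such that \eqref{eq:cover} holds for $(m_t,w_t)$ and $\E\|m_{t+1}-m_t\|_1\le\nu u$.
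\end{assumption}

By independence across clients, $\E\|X(w;\xi)-\nabla f(w)\|^2\le\sigma^2/K$. Likewise, conditionally on the history before iteration $t$,
\begin{equation}\label{eq:batch}
\E G=g,\qquad \E\|G-g\|^2\le\frac{\sigma^2}{Kn_t},\qquad \E\|G-g\|_{m_t}^2\le\frac{\sigma_m^2}{Kn_t}\le\beta_t .
\end{equation}

We first analyze the sketch. We bound the size of its error on the failure event as well as the probability of that event, because the theorems are stated in expectation.

\begin{lemma}[Accuracy and cost of a sketch]\label{lem:sketch}
Suppose each measurement differs from $\langle X,z\rangle$ by at most $a/2$. Then, for every $i$, the error $r_i=|\hat x_i-x_i|$ satisfies
\[
\Pr(r_i>a)\le\delta,\qquad \E\big[r_i^2\,\ind\{r_i>a\}\big]\le\delta(\|x\|^2+a^2).
\]
The expected number of measurements is at most $Ch\big(1+(\|x\|^2+s^2)/a^2\big)$.
\end{lemma}

\begin{proof}
We have $\E\langle X,z\rangle^2=\E\|X\|^2\le\|x\|^2+s^2$. Hence $\E Y\le2(\|x\|^2+s^2)+a^2/2$, which gives the cost.

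\textbf{First Phase.} We claim that, with probability at least $1-e^{-h}$,
\begin{equation}\label{eq:pilot}
\|x\|^2+s^2\le512(Y+s^2+a^2).
\end{equation}
This is immediate unless $\|x\|\ge\max\{4s,6a\}$. In that case Markov's inequality gives $\Pr(\|X\|\ge\|x\|/2)\ge3/4$. Since $\E_z\langle X,z\rangle^4\le3\|X\|^4$, the Paley--Zygmund inequality gives $\Pr_z(\langle X,z\rangle^2\ge\|X\|^2/2)\ge1/12$. Thus $|\langle X,z\rangle|\ge\|x\|/\sqrt8$ with probability at least $1/16$. The answer then has modulus at least $\|x\|/\sqrt8-a/2\ge\|x\|/4$. By the Chernoff bound, this occurs in at least $4h$ of the $128h$ trials, except with probability $e^{-h}$. Then $Y\ge\|x\|^2/512$, which proves the claim.

\textbf{Second Phase.} Condition on the first phase and put $V=(\|x\|^2+s^2)/\ell$. Always $V\le\|x\|^2+a^2$, and \eqref{eq:pilot} implies $V\le a^2/64$. Let $\tilde x_i$ be the median that exact answers $\langle X,z\rangle$ would produce in the second phase. Then $|\hat x_i-\tilde x_i|\le a/2$.

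The exact block averages of coordinate $i$ are independent, with mean $x_i$ and variance at most $V$. If their median deviates by more than $\lambda$, then so do at least half of them. Chebyshev's inequality and a union bound over subsets give
\begin{equation}\label{eq:tail}
\Pr(|\tilde x_i-x_i|>\lambda)\le(4V/\lambda^2)^{h/2}.
\end{equation}
Taking $\lambda=a/2$ and removing the conditioning, we get $\Pr(r_i>a)\le e^{-h}+2^{-h}\le2^{1-h}\le\delta$.

Since $h\ge8$, \eqref{eq:tail} also bounds the conditional fourth moment of $\tilde x_i-x_i$ by
\[
\int_0^\infty\min\{1,(16V^2/y)^2\}\,dy=32V^2 .
\]
Hence $(\E r_i^4)^{1/4}\le(32^{1/4}+\frac12)(\|x\|^2+a^2)^{1/2}\le3(\|x\|^2+a^2)^{1/2}$. By Cauchy--Schwarz,
\[
\E\big[r_i^2\,\ind\{r_i>a\}\big]\le9\cdot2^{(1-h)/2}(\|x\|^2+a^2)\le\delta(\|x\|^2+a^2).\qedhere
\]
\end{proof}

The next lemma is the central estimate. It holds for every mask and uses neither coverage nor the PL inequality.

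\begin{lemma}[One iteration against any mask]\label{lem:step}
Condition on the history before iteration $t$, drop the index $t$, and write $w^+=w_{t+1}$. Let $D=G-g$ and $M=\|g\|^2+\theta+\tau$. For every mask $m$,
\begin{multline*}
\E\Big[2L\big(f(w^+)-f(w)\big)+72\tau\big(\Phi(m,\bar q)-\Phi(m,q)\big)\Big]\\
\le-\tfrac14\|g\|_m^2+50\,\E\|D\|_m^2+85u\theta+440\,d\delta M .
\end{multline*}
\end{lemma}

\begin{proof}
Step (5) keeps $q\in(0,1]^d$ and $\|q\|_1\le u$. Probe errors are at most $\sqrt\theta/2\le a/2$, so Lemma~\ref{lem:sketch} applies to both sketches, conditionally on $a$ and the batch. Define
\begin{gather*}
p_i^-=\Pr(|g_i|>14a),\qquad p_i^+=\Pr(|g_i|>12a),\\
\pi_i^-=\Pr(|D_i|>5a),\qquad \pi_i^+=\Pr(|D_i|>a),\qquad
U_i=\min\big\{(|D_i|+\sqrt\theta)^2,\,4(\theta+\tau)\big\}.
\end{gather*}

\textbf{Random Accuracy.} As $a^2$ is uniform on $[\theta,\theta+\tau]$, every $y\ge0$ satisfies
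\begin{equation}\label{eq:unif}
\min\{y,\theta+\tau\}-\theta\le\tau\Pr(a^2<y)\le y .
\end{equation}
Since $a$ is independent of $D$, the upper bound gives
\begin{equation}\label{eq:upper}
72\tau p_i^+\le\tfrac12g_i^2,\qquad \tau\pi_i^+\le\E D_i^2 .
\end{equation}
If $6a<|D_i|+\sqrt\theta$, then $|D_i|>5a$. The lower bound in \eqref{eq:unif} with $y=(|D_i|+\sqrt\theta)^2/36$ therefore gives
\begin{equation}\label{eq:U}
\E U_i\le36(\tau\pi_i^-+\theta).
\end{equation}
Finally,
\begin{equation}\label{eq:gain}
\big(\tfrac14g_i^2+49\tau\big)p_i^-\ge\tfrac14g_i^2-49\theta .
\end{equation}
Indeed, if $g_i^2/196\ge\theta+\tau$ then $p_i^-=1$. Otherwise \eqref{eq:unif} gives $\tau p_i^-\ge g_i^2/196-\theta$.

\textbf{Change in the Loss.} By smoothness, $2L(f(w^+)-f(w))\le-\sum_iP_i$, where $P_i=g_i^2-(v_i-g_i)^2$. Let $r_i=|\hat g_i-g_i|$ and $I_i=\ind\{i\in S\}$. We claim that, for every outcome,
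\begin{equation}\label{eq:path}
P_i\ge\tfrac12g_i^2I_i+\tfrac14g_i^2\,\ind\{|g_i|>14a\}-I_iU_i-(g_i^2+4r_i^2)\,\ind\{r_i>a\}.
\end{equation}
There are three cases.
\begin{itemize}[nosep,leftmargin=*]
\item Suppose $r_i\le a$ and $A_i=1$. Then $|g_i|>12a$, so $P_i\ge g_i^2-a^2\ge\frac34g_i^2$.
\item Suppose $r_i\le a$ and $A_i=0$. Then $|g_i|\le14a$. If $I_i=0$, both sides vanish. If $I_i=1$, the interval in step (4) contains $g_i$. Hence $|v_i-g_i|\le\min\{|\tilde G_i-g_i|,2a\}\le\sqrt{U_i}$, and $P_i\ge g_i^2-U_i$.
\item Suppose $r_i>a$. Either $v_i=0$, so that $P_i=0$, or $|v_i-g_i|\le a+r_i\le2r_i$. Thus $P_i\ge-4r_i^2$, and the right side of \eqref{eq:path} is at most $-4r_i^2$.
\end{itemize}
By Lemma~\ref{lem:sketch}, $\sum_i\E[(g_i^2+4r_i^2)\ind\{r_i>a\}]\le\delta\|g\|^2+4d\delta M\le5d\delta M$. Since $I_i$ is independent of $U_i$, we obtain
\begin{equation}\label{eq:loss}
2L\,\E\big[f(w^+)-f(w)\big]\le\sum_i\Big(-\tfrac12q_ig_i^2-\tfrac14g_i^2p_i^-+q_i\E U_i\Big)+5d\delta M .
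\end{equation}

\textbf{Change in the Potential.} Capping at $1$ does not increase $\Phi$, because $x-m_i\log x$ is nondecreasing for $x\ge1$. Rescaling does not increase it either, because $\lambda\|q'\|_1-u\log\lambda$ is minimized at $\lambda=u/\|q'\|_1$. For $A,B\in\{0,1\}$ we have $2^{A-B}-1\le A-B/2$. Therefore
\begin{equation}\label{eq:potpath}
\Phi(m,\bar q)-\Phi(m,q)\le\sum_iq_i\big(A_i-\tfrac12B_i\big)-(\log2)\sum_im_i(A_i-B_i).
\end{equation}
With probability at least $1-2\delta$, both sketches have error at most $a$ in coordinate $i$. On that event,
\[
\ind\{|g_i|>14a\}\le A_i\le\ind\{|g_i|>12a\},\qquad
\ind\{|D_i|>5a\}\le B_i\le\ind\{|D_i|>a\}.
\]
So $\E A_i\in[p_i^--2\delta,\,p_i^++2\delta]$ and $\E B_i\in[\pi_i^--2\delta,\,\pi_i^++2\delta]$. In the expectation of \eqref{eq:potpath}, the terms with $\delta$ total at most $2\delta(\frac32+2\log2)u\le6\delta u$. As $49\le72\log2\le50$,
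\begin{multline}\label{eq:pot}
72\tau\,\E\big[\Phi(m,\bar q)-\Phi(m,q)\big]\\
\le\sum_i\Big(72\tau q_ip_i^+-36\tau q_i\pi_i^--49\tau m_ip_i^-+50\tau m_i\pi_i^+\Big)+432\delta u\tau .
\end{multline}

\textbf{Cancellation.} Add \eqref{eq:loss} and \eqref{eq:pot}. By \eqref{eq:upper} and \eqref{eq:U}, the terms containing $q_i$ satisfy
\[
q_i\big(72\tau p_i^+-\tfrac12g_i^2\big)+q_i\big(\E U_i-36\tau\pi_i^-\big)\le36q_i\theta .
\]
By $m_i\le1$, \eqref{eq:gain} and \eqref{eq:upper}, the other terms for coordinate $i$ satisfy
\[
-\tfrac14g_i^2p_i^--49\tau m_ip_i^-+50\tau m_i\pi_i^+\le m_i\big(-\tfrac14g_i^2+49\theta+50\,\E D_i^2\big).
\]
Sum over $i$, using $\|q\|_1\le u=\|m\|_1$ and $u\tau\le dM$.
\end{proof}

\subsection{\Scout{} Convergence Analysis}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:drift}]
Theorem~\ref{thm:main} is the case $m_t=m$, $\nu=0$, so we work under Assumption~\ref{as:drift}. Put
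\[
\Psi_t=\E\big[2L(f(w_t)-f^*)+72\tau_t\Phi(m_t,q_t)\big],\qquad \Gamma_t=\E\|\nabla f(w_t)\|^2 .
\]
Smoothness gives $\Gamma_t\le\Psi_t$, so both are finite by induction from the recursion below.

The definition of $N$ and $\alpha/2\le-\log(1-\alpha/2)\le\alpha$ give
\begin{equation}\label{eq:N}
\frac1\alpha\le N\le1+\frac2\alpha\log\frac{300\Delta}{\eps},
\qquad
\beta_t=\frac{c\mu\eps_t}{8}>\frac{c\mu\eps}{2400}\ge\frac{b^2}4\quad(t<N).
\end{equation}

\textbf{Mixing and Drift.} Every $q_{t,i}$ lies in $[\alpha u/d,1]$, and $\|q_t\|_1\le u$. Thus $0\le-\log q_{t,i}\le\Lambda-1$, and $0\le\Phi(m,q_t)\le u\Lambda$ for every mask $m$. By convexity and $\Phi(m_t,\bar q_t)\ge0$,
\[
\Phi(m_{t+1},q_{t+1})\le\Phi(m_t,\bar q_t)+\alpha u\Lambda+\Lambda\|m_{t+1}-m_t\|_1 .
\]
After multiplication by $72\tau_t$, the last two terms have expectation at most $72\tau_tu\Lambda(\alpha+\nu)=72\beta_t$.

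\textbf{Contraction.} Let $t<N$. Combine this bound with $\tau_{t+1}\le\tau_t$, Lemma~\ref{lem:step}, \eqref{eq:cover} and \eqref{eq:batch}. Since $440d\delta=\alpha/2$,
\[
\Psi_{t+1}\le\Psi_t-\frac c4\Gamma_t+\frac{b^2}{4}+(50+85+72)\beta_t+\frac\alpha2(\Gamma_t+\theta_t+\tau_t).
\]
Now $\alpha/2\le c/16$, and each of $b^2/4$, $\alpha\theta_t$ and $\alpha\tau_t$ is at most $\beta_t$. Hence $\Psi_{t+1}\le\Psi_t-\frac{3c}{16}\Gamma_t+209\beta_t$. The PL inequality gives
\[
\alpha\Psi_t\le\alpha\kappa\Gamma_t+72\alpha\tau_tu\Lambda\le\frac c8\Gamma_t+72\beta_t .
\]
Together these yield
\begin{equation}\label{eq:rec}
\Psi_{t+1}+\frac{c}{16}\Gamma_t\le(1-\alpha)\Psi_t+300\beta_t .
\end{equation}
Initially $\Psi_0\le2L\Delta+72\beta_0/\alpha=74L\Delta$. If $\Psi_t\le600L\eps_t$, then \eqref{eq:rec} gives
\[
\Psi_{t+1}\le\big(600(1-\alpha)+300\alpha\big)L\eps_t=600L\eps_{t+1}.
\]
So $\E f(w_t)-f^*\le\Psi_t/(2L)\le300\eps_t$ for all $t\le N$, which is \eqref{eq:rate}.

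\textbf{Cost of One Iteration.} We have $h\le C\Lambda$ and $\tau_t/\theta_t\le1/\alpha$. Therefore
\[
\E\,a^{-2}=\frac{\log(1+\tau_t/\theta_t)}{\tau_t}\le\frac{\Lambda}{\tau_t}=\frac{u\Lambda^2(\alpha+\nu)}{\beta_t}.
\]
Condition on the history. The coordinate measurements take at most $n_tu$ probes in expectation. By Lemma~\ref{lem:sketch} and the independence of $a$ and $G$, the two sketches take at most
\[
C\Lambda\Big(1+\big(\|g\|^2+\sigma^2/K\big)\E a^{-2}\Big)+C\Lambda n_t\Big(1+\E\|G\|^2\,\E a^{-2}\Big).
\]
By \eqref{eq:batch}, $n_t\E\|G\|^2\le n_t\|g\|^2+\sigma^2/K$. Put $\bar n_t=1+\sigma_m^2/(K\beta_t)\ge n_t$. The number $Q_t$ of probes in iteration $t$ then satisfies
\begin{equation}\label{eq:Qt}
\E Q_t\le C(u+\Lambda)\bar n_t+Cu\Lambda^3(\alpha+\nu)\,\frac{\bar n_t\Gamma_t+\sigma^2/K}{\beta_t}.
\end{equation}

\textbf{Accumulating over $N$ Iterations.} Bounding $\Gamma_t$ by smoothness would lose a factor $\kappa$, so we use the gradient term kept in \eqref{eq:rec}. Let $\omega_t=\bar n_t/\beta_t$. Then
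\[
(1-\alpha)\omega_t\le(1-\alpha/2)^2\omega_t\le\omega_{t-1}.
\]
Multiply \eqref{eq:rec} by $\omega_t$ and sum. As $\Psi_t\ge0$, the sum telescopes to
\begin{equation}\label{eq:sumgrad}
\frac c{16}\sum_{t<N}\omega_t\Gamma_t\le\omega_0\Psi_0+300\sum_{t<N}\bar n_t\le374\sum_{t<N}\bar n_t .
\end{equation}
The last step uses $\omega_0\Psi_0\le74\bar n_0/\alpha$, $N\ge1/\alpha$ and $\bar n_t\ge\bar n_0$. By \eqref{eq:N} and a geometric sum,
\[
\sum_{t<N}\frac1{\beta_t}\le\frac{2}{\alpha\beta_{N-1}}\le\frac{4800}{\alpha c\mu\eps},
\qquad\text{and hence}\qquad
\sum_{t<N}\bar n_t\le\frac{CW}{\alpha}.
\]
Summing \eqref{eq:Qt} and using \eqref{eq:sumgrad} gives
\[
\E Q\le C\,\frac{(u+\Lambda)W}{\alpha}+C\,\frac{u\Lambda^3}{c}\Big(1+\frac\nu\alpha\Big)\Big(W+\frac{\sigma^2}{K\mu\eps}\Big).
\]
Since $\alpha=c/(8\kappa)$, this is the probe bound of both theorems.

\textbf{Rounds.} An iteration has two groups of probes. The first contains the coordinate probes and phase (a) of both sketches, and the second contains phase (b). No probe depends on an answer from its own group. The iteration thus takes at most $2+Q_t/T$ rounds, and \eqref{eq:R} follows from \eqref{eq:N}.
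\end{proof}

\subsection{Lower Bound Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Give every client the loss
\[
f(w)=\frac L2\sum_{i<u}w_i^2+\frac\mu2\big(\sqrt c\,w_u+\sqrt{1-c}\,w_{u+1}\big)^2 .
\]
The nonzero Hessian eigenvalues are $L$ and $\mu$, so $f$ is $L$-smooth and $\mu$-PL. The first $u$ coordinates have coverage at least $c$ everywhere. Start at a multiple of $\mathbf e_u$ with loss $\Delta$.

Central differences are exact on quadratics, and the clients share their seeds. So \Meerkat{} performs $RT$ steps $x^+=x-\eta zz^\top Hx$ on the masked coordinates, where $z\sim\mathcal N(0,I_u)$, $H=\operatorname{diag}(L,\dots,L,c\mu)$ and $f=\frac12x^\top Hx$. The Gaussian fourth-moment formula gives
\[
\E[f(x^+)\mid x]=f(x)-\eta\|Hx\|^2+\frac{\eta^2}2\big(\operatorname{tr}(H)\|Hx\|^2+2x^\top H^3x\big).
\]
If $\eta\ge2/\operatorname{tr}H$, the expected loss never falls below $\Delta$. Otherwise
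\[
\eta c\mu\le\frac{2c}{\kappa(u-1)}\le\frac{5c}{2u\kappa}\le\frac12 .
\]
Each step multiplies $\E x_u$ by $1-\eta c\mu$. By Jensen's inequality, the final expected loss is at least $\Delta(1-\eta c\mu)^{2RT}\ge\Delta e^{-4\eta c\mu RT}\ge\Delta e^{-10cRT/(u\kappa)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oblivious}]
For $j\le d$, let $w_{-j}$ be $w$ with coordinate $j$ deleted. Put
\[
\mathcal C_j=\{w:w_j-1\ge\|w_{-j}\|\},\qquad f^{(j)}(w)=\tfrac12\operatorname{dist}(w,\mathcal C_j)^2 .
\]
The set $\mathcal C_j$ is a translated closed convex cone. Hence $f^{(j)}$ is convex and $1$-smooth, and $\|\nabla f^{(j)}\|^2=2f^{(j)}$. Its gradient lies in the polar cone $\{y:-y_j\ge\|y_{-j}\|\}$, so coordinate $j$ has coverage at least $1/2$ everywhere. Start at $w_0=0$, where the loss is $\Delta=1/2$.

The function $1+\|w_{-j}\|-w_j$ is $\sqrt2$-Lipschitz and is nonpositive on $\mathcal C_j$. It is at least $1$ whenever $w_j^2\le\|w\|^2/2$, so $f^{(j)}(w)\ge1/4$ at such points.

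Let $\Pi$ be the orthogonal projection onto the span of the directions. Since $\sum_j\|\Pi\mathbf e_j\|^2\le Q\le d/4$, at least half of the indices satisfy $\|\Pi\mathbf e_j\|^2\le1/2$. For these indices, every $w$ in the span has $w_j^2=\langle w,\Pi\mathbf e_j\rangle^2\le\|w\|^2/2$. The law of $\Pi$ does not depend on $j$, so some $j$ has this property with probability at least $1/2$. The expected error on $f^{(j)}$ is then at least $1/8=\Delta/4$. The bound for \Scout{} is Theorem~\ref{thm:main}.
\end{proof}

\subsection*{Remarks}

\begin{itemize}[leftmargin=*]
\item \textbf{Coverage for Each Client Is Not Enough.} Let $K=2$ and $f_{1,2}(w)=\frac12\|w\|^2\pm\sigma_h\langle\mathbf e_1,w\rangle$. Mask the first coordinate and start at $y\mathbf e_2$. There, each client has coverage $c=\sigma_h^2/(\sigma_h^2+y^2)$. With $T=1$ the two updates cancel, so \Meerkat{} stays at this point with error $(1-c)\sigma_h^2/(2c)$. No method confined to the mask does better. For $c<1/5$ this error exceeds the explicit floor in Appendix~B.4 of~\cite{ran}, which here is at most $2\sigma_h^2$. That derivation uses a lower bound on $\langle\nabla f(w^r),w^{r+1}-w^r\rangle$ where an upper bound is needed. We quote \eqref{eq:source} only for comparison and rely on no part of its proof.

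\item \textbf{From Client Coverage to Global Coverage.} Suppose, as in~\cite{ran}, that $\|\nabla f_k\|_m^2\ge c\|\nabla f_k\|^2$ and $\|\nabla f_k-\nabla f\|^2\le c_h\|\nabla f\|^2+\sigma_h^2$ for all $k$. Average over $k$, split both squared norms into mean and variance, and use $\|\cdot\|_m\le\|\cdot\|$. This gives
\[
\|\nabla f\|_m^2\ge\big(c-(1-c)c_h\big)\|\nabla f\|^2-(1-c)\sigma_h^2 .
\]
When $c'=c-(1-c)c_h$ is positive, Theorem~\ref{thm:main} applies with coverage $c'$ and $b^2=(1-c)\sigma_h^2$.

\item \textbf{Noise on the Mask.} The proofs in~\cite{ran} use the equality $\|\cdot\|_m^2=c\|\cdot\|^2$ for sample gradients and for their client means. Subtracting the two shows that the mask carries a fraction $c$ of the variance. This is the case $\sigma_m^2=c\sigma^2$ shown in the abstract and in Table~\ref{tab:rates}.
\end{itemize}

\end{document}
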